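\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\floatname{algorithm}{Mechanism}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Core}{\textnormal{\textsc{Core}}}
\newcommand{\Exc}{\textnormal{\textsc{Excess}}}
\newcommand{\Row}{\textnormal{\textsc{Row}}}
\newcommand{\Col}{\textnormal{\textsc{Col}}}

\title{Approximating the Broker's Profit with Non-Saturating\\ Subadditive Buyers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A broker buys items from single-item sellers and resells them to buyers, and all values are private.
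Chen, Li and Li gave a simple dominant-strategy incentive-compatible (DSIC) mechanism that earns a constant fraction of the optimal profit when the buyers are additive.
They left unit-demand and subadditive buyers open.

We give a deterministic DSIC $20$-approximation for any number of subadditive buyers whose valuations are {\em non-saturating}: the fraction of an item's stand-alone value that it adds to a bundle does not fall when that value rises.
A buyer's private information is her vector of stand-alone values, and all values are independent with finite support.
The class contains unit-demand buyers, additive buyers with arbitrary downward-closed constraints, and valuations that are not XOS.

We also show that non-saturation cannot simply be dropped.
Without it, neither deterministic mechanisms nor menus of bounded size guarantee any positive fraction of the optimal profit, even with one subadditive buyer and two sellers whose values are known.
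\end{abstract}

\section{Introduction}

In many markets, owners and customers trade through a {\em broker}, whose profit is what she collects from the buyers minus what she pays to the sellers.
She runs a procurement on one side and an auction on the other.
What she should buy depends on the buyers' reports, and what she should charge depends on the sellers' reports.
A mechanism has to keep both sides truthful at once.

Chen, Li and Li \cite{CLL} approached this problem through {\em production-cost markets}, in which the sellers are replaced by public costs.
A mechanism for such markets can be used by the broker if it is {\em cost-monotone}, meaning that raising the cost of an item never causes it to be sold.
For additive buyers with independent values, they obtained a cost-monotone $8$-approximation.
They asked what can be done for other valuations, and named unit-demand and subadditive ones.

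There are two obstacles to using the known auctions for richer valuations.
First, these auctions post prices computed from the whole instance.
One seller's report then moves the prices of other items, and there is no reason for cost-monotonicity to hold.
Second, costs make the optimal mechanism stronger.
It can screen a buyer by tying an item she wants to a costly substitute, which she may discard but must still pay for.
We overcome the first obstacle for subadditive valuations.
The second can defeat every deterministic mechanism, and we give a broad condition under which it does not.

\subsection{Main Results and Techniques}

Each buyer privately knows her stand-alone value for every item, and a public function turns these into values for bundles.
All stand-alone values and all sellers' values are independent and have finite support.
A valuation is {\em non-saturating} if an item's marginal value in any bundle, divided by its stand-alone value, is non-decreasing in the stand-alone value.

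\smallskip
{\em Theorem \ref{thm:main} (Informal).
For any number of non-saturating subadditive buyers and single-item sellers, there is a deterministic DSIC mechanism that is a $20$-approximation to the optimal profit.}
\smallskip

The mechanism is one of three: VCG, VCG with entry fees, or sequential posted prices.
The guarantee also holds against mechanisms that are only Bayesian incentive-compatible for the buyers once the sellers' values are fixed.
The improvement over \cite{CLL} is in the class of valuations; for additive buyers their constant is the smaller one.
We make no claim about running time, since VCG has to maximize welfare.

Our analysis splits the values into a core and a tail, using thresholds that depend on all the costs.
The mechanisms never use these thresholds, which is what allows them to be cost-monotone.
The core is covered by VCG with and without a fee, where a buyer's fee is the utility of one sampled type.
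A coupling shows that a type who accepts the fee agrees, on all but $0.82$ items in expectation, with one of two types who reject it.
The tail is covered by posted prices.
Here we require a good profit only on average over the costs, and this lets the price of each item depend on its own cost alone.

\smallskip
{\em Theorem \ref{thm:lower} (Informal).
If saturation is allowed, then no distribution over deterministic DSIC mechanisms, and no menu of bounded size, achieves a finite approximation ratio.
This holds for one subadditive buyer and two sellers with known values.}
\smallskip

When the costs are zero, deterministic mechanisms do achieve a constant ratio for such a buyer \cite{RW}.
So approximation results for subadditive auctions do not carry over to brokers in general.

\subsection{Related Work}

{\em Bayesian auctions.}
Myerson \cite{Mye} solved the single-item case.
For many additive buyers, separate auctions and VCG with entry fees give a constant approximation \cite{Yao,CDW}, and this is the mechanism adapted in \cite{CLL}.
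For one additive buyer, much smaller constants were found recently \cite{Hua,GH}, and production costs are treated in \cite{MSL}.
Posted prices, with or without entry fees, give constant approximations for unit-demand \cite{CHMS,CDW}, matroid-constrained \cite{CM} and XOS buyers \cite{CZ17}, and an $O(\log\log m)$-approximation for subadditive buyers and $m$ items \cite{DKL}.
Non-truthful simultaneous auctions achieve a constant for subadditive buyers at equilibrium \cite{CCW}.

{\em Two-sided markets.}
The broker's optimal mechanism for single-parameter agents is given in \cite{MS,DGTZ}.
After \cite{CLL}, the closest work to ours is by Cai and Zhao \cite{CZ19}, who study a seller with private costs.
They obtain constant ratios for one constrained-additive buyer and for many matroid-constrained buyers.
Their benchmark may hide the costs from the buyers and is stronger than ours.
Their mechanisms sell permits before the costs are revealed, so they are not DSIC in the sense used here.

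{\em Techniques.}
We borrow the core--tail split from \cite{LY}, the separate treatment of a favorite item from \cite{CDW}, and thresholds that make the tail sparse for both buyers and items from \cite{CZ17}.
Entry fees computed from one sample appear in \cite{GK}, and posted prices based on ex ante sale probabilities in \cite{CHMS,Ala}.
Our coupling is a version of Dembo's transportation form \cite{Dem} of Talagrand's control by several points \cite{Tal}.
Concentration of this kind was applied to subadditive revenue in \cite{RW}.
The negative result combines the idea of damaged goods \cite{DM} with a variant of the lottery constructions for correlated values in \cite{BCKW,HN}.

\section{Preliminaries}

There are a set $N$ of buyers and a set $M$ of $m$ sellers.
Seller $j$ owns item $j$ and has value $s_j\sim D^S_j$ for it.
Buyer $i$ has a type $t_i=(t_{ij})_{j\in M}\sim D_i=\times_j D_{ij}$.
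All the $s_j$ and $t_{ij}$ are non-negative and independent, and have finite support.
Agents report elements of their supports.

Buyer $i$'s value for a bundle $S$ is $v_i(t_i,S)$, where $v_i$ is public, $v_i(t_i,\emptyset)=0$ and $v_i(t_i,\{j\})=t_{ij}$.
We call the buyer {\em subadditive} if $v_i(t_i,S)$ depends only on $(t_{ij})_{j\in S}$, is monotone in $S$, and satisfies $v_i(t_i,S\cup T)\le v_i(t_i,S)+v_i(t_i,T)$.
For such a buyer the marginal value
$$\mu_{ij}(t_i,S)=v_i(t_i,S)-v_i(t_i,S\setminus\{j\})$$
lies in $[0,t_{ij}]$, and is $0$ if $j\notin S$.

\begin{definition}
A subadditive buyer $i$ is {\em non-saturating} if, for every $j$, $S$ and $t_{i,-j}$, the ratio $\mu_{ij}(t_i,S)/t_{ij}$ is non-decreasing over the positive values of $t_{ij}$.
\end{definition}

Suppose $v_i(t_i,S)=\Phi(t_{i,S})$, where $t_{i,S}$ is $t_i$ with the coordinates outside $S$ set to zero.
If $\Phi$ is convex in each coordinate separately, then $\mu_{ij}$ is convex in $t_{ij}$ and vanishes at $0$, so the ratio is non-decreasing.
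This gives the following examples.
\begin{itemize}
\item $\Phi(x)=\max_{T\in\mathcal F}\sum_{j\in T}x_j$, for any downward-closed family $\mathcal F$ containing the singletons. Additive, unit-demand and matroid-constrained buyers are special cases.
\item Any monotone norm $\Phi$ in which the coordinate vectors have norm $1$.
\item $\Phi(x)=\bE\, h(B)$, where $h$ is any monotone subadditive set function with $h(\emptyset)=0$, and $B$ contains each $j$ independently with probability $x_j/h(\{j\})$. Here the buyer privately knows how likely each item is to be useful. This valuation need not be XOS.
\end{itemize}
Budget-additive buyers are in general saturating.

A mechanism maps reports to payments and a lottery over feasible outcomes.
In a feasible outcome the buyers receive disjoint bundles of items that were bought from the sellers.
Utilities are quasi-linear.
A mechanism is DSIC and {\em individually rational} (IR) if, whatever the others report, the truth maximizes each agent's expected utility and makes it non-negative.
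It is {\em Bayesian incentive-compatible} (BIC) and {\em Bayesian individually rational} (BIR) if this holds in expectation over the others' truthful reports.
For a two-sided instance $\cI$, let $PFT(\cM;\cI)$ be the expected profit of $\cM$, and let $OPT(\cI)$ be its supremum over all randomized DSIC and IR mechanisms.

The {\em production-cost instance} $\cI^c$ has the same buyers and no sellers.
The broker can produce one copy of item $j$ at the public cost $c_j\ge0$.
We write $OPT^B(\cI^c)$ for the optimal profit of BIC and BIR mechanisms.
With $c(S)=\sum_{j\in S}c_j$, the {\em net value} of a bundle is
$$f_i(t_i,S)=v_i(t_i,S)-c(S).$$
It is subadditive on disjoint bundles, but need not be monotone.
Finally, $x^+=\max\{x,0\}$, and $\bI[\cdot]$ is an indicator.

\section{Reducing to Production-Cost Markets with Random Costs}

This section restates the reduction of \cite{CLL} in the form we need.
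It rests on the standard theory of single-parameter agents \cite{Mye,MS}; see \cite{Elk} for finite supports.

\begin{fact}\label{fact}
Each seller $j$ has a non-decreasing ironed virtual value function $\phi_j\ge0$, determined by $D_j^S$, with the following properties. Let $x_j$ be the probability that item $j$ is bought.
\begin{enumerate}
\item In any mechanism that is BIC and BIR for seller $j$, her expected payment is at least $\bE[\phi_j(s_j)x_j]$.
\item Suppose that, for any fixed reports of the others, $x_j\in\{0,1\}$ is a non-increasing function of $\phi_j(s_j)$. When the item is bought, pay her the largest report at which it would still be bought. This is DSIC and IR for her, and her expected payment equals $\bE[\phi_j(s_j)x_j]$.
\end{enumerate}
\end{fact}

Let $\cC$ be the distribution of the cost vector $c=(\phi_j(s_j))_{j\in M}$.
It is a product distribution with finite support.
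A production-cost mechanism takes a vector $c$ in this support as an input, and may depend on $\cC$.

\begin{definition}
A deterministic production-cost mechanism is {\em cost-monotone} if, for all reports and all items $j$, lowering $c_j$ alone never turns $j$ from sold to unsold.
\end{definition}

\begin{lemma}\label{lem:upper}
$OPT(\cI)\le \bE_{c\sim\cC}\,OPT^B(\cI^c)$.
\end{lemma}
\begin{proof}
Take a DSIC and IR mechanism.
By Fact \ref{fact}, feasibility and $\phi_j\ge0$, its profit is at most the buyers' expected payments minus the expected sum of $\phi_j(s_j)$ over the items they receive.
For each fixed $s$, its buyer side is a BIC and BIR mechanism for $\cI^c$ with $c_j=\phi_j(s_j)$.
So, conditional on $s$, this difference is at most $OPT^B(\cI^c)$.
\end{proof}

The proof needs only that the mechanism is BIC and BIR for the sellers, and BIC and BIR for the buyers at each fixed $s$.

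\begin{lemma}\label{lem:convert}
Let $\cM$ be a fixed distribution over deterministic, DSIC, IR and cost-monotone production-cost mechanisms.
Then some distribution over deterministic, DSIC and IR two-sided mechanisms has profit $\bE_{c\sim\cC}\,PFT(\cM;\cI^c)$.
\end{lemma}
\begin{proof}
Draw a mechanism from $\cM$ and run it with the costs $\phi_j(s_j)$ computed from the sellers' reports.
Buy exactly the items it sells, with the payments in the second part of Fact \ref{fact}.
The buyers cannot affect the costs, so their incentives are unchanged.
Seller $j$ affects only $c_j$, so cost-monotonicity lets us apply Fact \ref{fact}.
The sellers are therefore truthful, and their expected payments add up to the expected production cost.
\end{proof}

\section{A Mechanism for Non-Saturating Subadditive Buyers}

\subsection{Profit in Production-Cost Markets}

Our mechanism $\cM_{S}$ runs $\cM_{VCG}$ with probability $\frac18$, $\cM_{FEE}$ with probability $\frac38$, and $\cM_{PP}$ with probability $\frac12$.
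We define them in turn.

Let $W(t)$ be the maximum of $\sum_i f_i(t_i,A_i)$ over disjoint bundles $(A_i)_{i\in N}$.
Let $A(t)$ be the first maximizer in a fixed order on allocations.
Let $W_{-i}(S)$ be the same maximum when buyer $i$ is absent and only the items in $S$ are available.
For fixed $t_{-i}$, define
$$P_i(S)=W_{-i}(M)-W_{-i}(M\setminus S),$$
which is non-negative and monotone in $S$, and
\begin{equation}\label{eq:u}
u_i(t_i)=\max_{S\subseteq M}\,[f_i(t_i,S)-P_i(S)]=W(t_i,t_{-i})-W_{-i}(M)\ge0 .
\end{equation}
The maximum is attained at $A_i(t)$.
Mechanism $\cM_{VCG}$ gives buyer $i$ the bundle $A_i(t)$ and charges $c(A_i(t))+P_i(A_i(t))$.
Mechanism $\cM_{FEE}$ adds an entry fee.

\begin{algorithm}[htbp]
\caption{$\cM_{FEE}$}
\begin{algorithmic}[1]
\STATE For each buyer $i$, independently draw a type $\tilde t_i\sim D_i$ and a fair coin.
\STATE Given the reports $t$, set $e_i=u_i(\tilde t_i)$, where $u_i$ is computed from $t_{-i}$.
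\STATE Buyer $i$ {\em accepts} if $u_i(t_i)>e_i$, or if $u_i(t_i)=e_i$ and her coin shows heads.
\STATE If she accepts, she receives $A_i(t)$ and pays $e_i+c(A_i(t))+P_i(A_i(t))$. Otherwise she pays nothing, and the items in $A_i(t)$ are not produced.
\end{algorithmic}
\end{algorithm}

For $\cM_{PP}$, let $\Rev_{ij}$ be the least concave function on $[0,1]$ lying above $(0,0)$ and the points $(\Pr[t_{ij}\ge p],\,p\Pr[t_{ij}\ge p])$, for $p$ in the support of $D_{ij}$.
Each vertex of its graph corresponds to a price, with price $\infty$ at the origin.
Suppose $z$ lies between consecutive vertices $z^-<z^+$, and let $\omega\in(0,1)$.
Define $\rho_{ij}(z,\omega)$ as the price at $z^+$ if $\omega<(z-z^-)/(z^+-z^-)$, and as the price at $z^-$ otherwise.
This price is non-increasing in $z$.
For uniform $\omega$, it is accepted with probability $z$ and has expected revenue $\Rev_{ij}(z)$.

Consider the following concave program.
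It has a variable $z_{ij}(\gamma)\ge0$ for each buyer $i$, item $j$ and possible value $\gamma$ of $c_j$.
\begin{equation}\label{eq:program}
\begin{aligned}
\text{maximize}\quad&\sum_{i,j}\bE_{c\sim\cC}\big[\Rev_{ij}(z_{ij}(c_j))-c_jz_{ij}(c_j)\big]\\
\text{subject to}\quad&\sum_i z_{ij}(\gamma)\le\tfrac12\quad\forall j,\gamma,
\qquad\quad \sum_j\bE_{c\sim\cC}\,z_{ij}(c_j)\le\tfrac15\quad\forall i .
\end{aligned}
\end{equation}
Its optimal solutions form a non-empty compact set.
Let $z^*$ be one that minimizes $\sum_{i,j}\bE[z_{ij}(c_j)^2]$ over this set.

\begin{algorithm}[htbp]
\caption{$\cM_{PP}$}
\begin{algorithmic}[1]
\STATE Draw independent uniform $\omega_{ij}\in(0,1)$ and a uniformly random order of the buyers.
\STATE Let $\rho_{ij}=\rho_{ij}(z^*_{ij}(c_j),\omega_{ij})$ and $p_{ij}=\max\{\rho_{ij},c_j\}$.
\STATE Visit the buyers in order. Buyer $i$ buys one remaining item maximizing $t_{ij}-p_{ij}$, at price $p_{ij}$, if this maximum is non-negative. Ties go to the smallest index.
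\end{algorithmic}
\end{algorithm}

Fix the random choices of any of the three mechanisms.
Each buyer then faces a menu that does not depend on her own report and that allows her to take nothing for free.
A truthful report gives her a best option from this menu.
Hence every realization is DSIC and IR.

\begin{theorem}\label{thm:cost}
Suppose the buyers are subadditive and non-saturating. For every product distribution $\cC$ of non-negative costs with finite support,
$$\bE_{c\sim\cC}\,OPT^B(\cI^c)\le 20\;\bE_{c\sim\cC}\,PFT(\cM_S;\cI^c).$$
\end{theorem}

The proof is in Appendix \ref{app}.

\subsection{From $\cM_S$ to a Two-Sided Mechanism}

We now check cost-monotonicity, beginning with the two VCG mechanisms.

\begin{lemma}\label{lem:vcgmono}
$\cM_{VCG}$ and every realization of $\cM_{FEE}$ are cost-monotone.
\end{lemma}
\begin{proof}
Suppose item $j$ is sold to buyer $i$, and lower $c_j$ by $d>0$.
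Every allocation that uses $j$ gains $d$ in net value, and the other allocations are unaffected.
The new maximizers are thus exactly the old maximizers that use $j$.
The first of them is still $A(t)$, which settles $\cM_{VCG}$.

By (\ref{eq:u}), $u_i(t_i)-e_i=W(t)-W(\tilde t_i,t_{-i})$.
The first term on the right rises by $d$ and the second by at most $d$.
So buyer $i$ still accepts in $\cM_{FEE}$.
\end{proof}

\begin{lemma}\label{lem:ppmono}
Every realization of $\cM_{PP}$ is cost-monotone.
\end{lemma}
\begin{proof}
We first show that each $z^*_{ij}$ is non-increasing.
Suppose that $\gamma<\gamma'$ and $z^*_{ij}(\gamma)<z^*_{ij}(\gamma')$.
For a small $\delta>0$, raise $z^*_{ij}(\gamma)$ by $\delta/\Pr[c_j=\gamma]$ and lower $z^*_{ij}(\gamma')$ by $\delta/\Pr[c_j=\gamma']$.
This moves the two values closer and preserves $\bE\,z^*_{ij}(c_j)$.
It therefore does not lower $\bE\,\Rev_{ij}(z^*_{ij}(c_j))$, and it strictly lowers $\bE[z^*_{ij}(c_j)^2]$.
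It also lowers the expected cost.
If the constraint for $(j,\gamma)$ is slack, the new solution is feasible, contradicting the choice of $z^*$.

If that constraint is tight, then some buyer $k$ has $z^*_{kj}(\gamma)>z^*_{kj}(\gamma')$.
Make the opposite change for $k$ as well.
Her two values also move closer, with their mean preserved.
Together the two changes leave all the constrained sums and the expected cost as they were, and we have the same contradiction.

It follows that $p_{ij}$ is non-decreasing in $c_j$ and does not depend on any other cost.
Now suppose $j$ is unsold and $c_j$ rises.
Only the prices of $j$ change, and none of them falls.
By induction along the order, every buyer makes the same choice as before, so $j$ remains unsold.
\end{proof}

\begin{theorem}\label{thm:main}
Consider a two-sided market with single-item sellers and non-saturating subadditive buyers, in which all values $s_j$ and $t_{ij}$ are independent and have finite support.
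There is a deterministic, DSIC and IR mechanism $\cM$ with
$$PFT(\cM;\cI)\ \ge\ \frac1{20}\,\bE_{c\sim\cC}\,OPT^B(\cI^c)\ \ge\ \frac1{20}\,OPT(\cI).$$
\end{theorem}
\begin{proof}
By Lemmas \ref{lem:vcgmono} and \ref{lem:ppmono}, we can apply Lemma \ref{lem:convert} to $\cM_S$.
The resulting randomized mechanism satisfies both inequalities, by Theorem \ref{thm:cost} and Lemma \ref{lem:upper}.
Some realization of its random choices has at least the average profit.
\end{proof}

Sellers with continuous positive densities on compact intervals can be handled by rounding.
Fact \ref{fact} holds for them too, and we let $c_j$ be $\phi_j(s_j)$ rounded up to a multiple of $\delta>0$.
Lemma \ref{lem:upper} then loses at most $m\delta$, and the profit in Lemma \ref{lem:convert} is at least the stated amount.
So the broker earns at least $(OPT(\cI)-m\delta)/20$.

\section{An Impossibility Result for Saturating Buyers}

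In the market below, the second item is worth exactly its cost, so it creates no surplus.
Tying it to the first item produces a damaged version of the first item.
The buyer's net values for the two versions are correlated, although her stand-alone values are independent.

\begin{theorem}\label{thm:lower}
For every positive integer $K$, there is a market $\cI$ with one subadditive buyer and two sellers with known values such that $OPT(\cI)\ge K/3$, while:
\begin{enumerate}
\item every distribution over deterministic, DSIC and IR mechanisms has profit at most $8$;
\item every IR mechanism that assigns the buyer at most $h$ distinct pairs of a lottery and a payment has profit at most $4h$.
\end{enumerate}
\end{theorem}
\begin{proof}
List the pairs $(k,l)\in\{1,\dots,K^2\}\times\{1,\dots,K\}$ in lexicographic order as $(k_n,l_n)$, for $n=1,\dots,K^3$.
Let $C\ge3\cdot4^{K^3}$.
Seller 1 has value $0$ and seller 2 has value $C$.
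With probability $4^{-n}$ the buyer has type $n$, whose values are
$$v(\{1\})=4^n(1+2l_n/K),\qquad v(\{2\})=C,\qquad v(\{1,2\})=C+4^n .$$
With the remaining probability the three values are $0$, $C$ and $C$.
Each valuation is monotone and subadditive.
For type $n$, the value $t_1=v(\{1\})$ lies in $(4^n,3\cdot4^n]$.
Hence $t_1$ determines the valuation, as our model requires.

Put
$$a_n=\frac{2K^2+k_n-l_n^2}{3K^2},\qquad b_n=\frac{l_n}{3K},$$
so that $0<b_n\le\frac13<a_n<1$.
Option $n$ gives $\{1\}$ with probability $b_n$, gives $\{1,2\}$ with probability $a_n-b_n$, and otherwise gives nothing.
Its price is its expected cost plus a margin of $4^n/(3K^2)$.
The expected net value of option $n'$ to type $n$ is
$$4^n\Big(a_{n'}+\frac{2l_n}{K}b_{n'}\Big)=\frac{4^n}{3K^2}\Big(2K^2+k_{n'}+l_n^2-(l_n-l_{n'})^2\Big).$$
At $n'=n$ this exceeds the net value of each earlier option, and of taking nothing, by at least $4^n/(3K^2)$.
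So type $n$ weakly prefers option $n$ to all of these.
Let the buyer choose from the menu, with ties going to the later option, and pay the sellers their values for the items used.
This mechanism is DSIC and IR, and type $n$ pays a margin of at least $4^n/(3K^2)$.
Its profit is at least $K^3/(3K^2)=K/3$.

For the upper bounds, the sellers' IR constraints imply that the profit is at most the expected margin over cost.
No bundle has net value above $t_1$.
So an option with margin $y>0$ can be assigned only when $t_1\ge y$, and
$$\Pr[t_1\ge y]\le\sum_{n:\,4^n\ge y/3}4^{-n}\le 4/y .$$
Each option thus contributes at most $4$, which proves the second claim.
A deterministic DSIC mechanism charges one price per bundle, and only the two bundles containing item 1 can carry a positive margin.
This proves the first claim.
\end{proof}

Taking $C$ large makes every valuation in this market lie within a factor $1+\varepsilon$ of an additive one, for any $\varepsilon>0$.
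Thus the guarantee of \cite{CLL} does not extend to all nearly additive buyers.

\section{Conclusion and Open Problems}

VCG, entry fees and posted prices suffice for a broker to earn a constant fraction of the optimal profit from non-saturating subadditive buyers with independent values.
For unrestricted subadditive buyers, no deterministic mechanism does so.
We have not shown that non-saturation is necessary for every family of valuations, and the case of budget-additive buyers remains open.
It would also be interesting to lower the constant $20$, and to replace VCG by a cost-monotone mechanism that needs only polynomially many demand queries.

\appendix
\section{Proof of Theorem \ref{thm:cost}}\label{app}

We fix the cost vector $c$ until Lemma \ref{lem:pp}.
Call a buyer--item pair $(i,j)$ an {\em edge}, and let $X_{ij}=t_{ij}-c_j$.

To define the tail, choose numbers $\xi_{ij}(x)\in[0,1]$, one for each $x$ in the support of $D_{ij}$, and write $q_{ij}=\bE\,\xi_{ij}(t_{ij})$.
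We choose them to solve the linear program
$$\text{maximize }\sum_{i,j}\bE[\xi_{ij}(t_{ij})X_{ij}]\quad\text{subject to}\quad\sum_jq_{ij}\le\tfrac15\ \ \forall i,\qquad\sum_iq_{ij}\le\tfrac12\ \ \forall j .$$
Let $\tau_i,\lambda_j\ge0$ be optimal dual variables of the two families of constraints, and put $\theta_{ij}=\tau_i+\lambda_j$.
By complementary slackness, $\xi_{ij}(t_{ij})=1$ if $X_{ij}>\theta_{ij}$, and $\xi_{ij}(t_{ij})=0$ if $X_{ij}<\theta_{ij}$.
Also, every constraint with a positive dual variable is tight.

Given $t$, mark each edge as {\em large} independently with probability $\xi_{ij}(t_{ij})$.
Let $L_i$ be the set of items $j$ for which $(i,j)$ is large.
Define
$$Z_{ij}=X_{ij}\,\bI[j\in L_i]\ge0,\qquad r_{ij}=\max_{y>0}\,y\Pr[Z_{ij}\ge y],\qquad R=\sum_{i,j}r_{ij},$$
and $\Exc=\sum_{i,j}\bE(X_{ij}-\theta_{ij})^+$.
Complementary slackness gives
\begin{equation}\label{eq:theta}
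\Theta:=\sum_{i,j}\theta_{ij}q_{ij}=\frac15\sum_i\tau_i+\frac12\sum_j\lambda_j\le R,
\qquad \sum_{i,j}\bE Z_{ij}=\Theta+\Exc .
\end{equation}
The inequality follows by taking $y=\theta_{ij}$ in the definition of $r_{ij}$ whenever $\theta_{ij}>0$.

Form $\hat t$ from $t$ by replacing the value of each large edge with a fresh draw, conditioned on that edge not being large.
Then $\hat t$ is independent of the sets $(L_i)_{i\in N}$.
Let $\Core=\bE\,W(\hat t)$.

Finally, let $\Row$ be the sum of $\min\{Z_a,Z_b\}$ over unordered pairs of distinct edges $a,b$ that share a buyer.
Let $\Col$ be the same sum over pairs that share an item.

\begin{lemma}\label{lem:pairs}
$\bE\,\Row\le R/5$ and $\bE\,\Col\le R/2$.
\end{lemma}
\begin{proof}
We have $\min\{Z_a,Z_b\}\le Z_a\bI[Z_b\ge Z_a]+Z_b\bI[Z_a\ge Z_b]$.
Given any positive value of $Z_a$, the first term has expectation at most $r_b$, by independence.
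Moreover $\Pr[Z_a>0]\le q_a$.
The second term is symmetric, so $\bE\min\{Z_a,Z_b\}\le q_ar_b+q_br_a$.
After summing over the pairs, each $r_b$ has coefficient at most $\frac15$ for $\Row$ and at most $\frac12$ for $\Col$.
\end{proof}

The next lemma is the only place where non-saturation is used.

\begin{lemma}\label{lem:bench}
$OPT^B(\cI^c)\le\Core+\frac65R$.
\end{lemma}
\begin{proof}
Take a BIC and BIR mechanism.
Let $B_i$ be the random bundle of buyer $i$, and let $U_i(t_i)\ge0$ be her interim utility.
The profit equals $\sum_i\bE[f_i(t_i,B_i)-U_i(t_i)]$.
Define
$$y_{ij}(t_i)=\bE[\mu_{ij}(t_i,B_i)\mid t_i]\,/\,t_{ij}\in[0,1],$$
with $y_{ij}(t_i)=0$ when $t_{ij}=0$.
Since $y_{ij}(t_i)\le\Pr[j\in B_i\mid t_i]$ and $c_j\ge0$,
\begin{equation}\label{eq:marg}
\bE[f_i(t_i,B_i)-f_i(t_i,B_i\setminus\{j\})\mid t_i]\le y_{ij}(t_i)X_{ij}.
\end{equation}

Let $t_i$ and $t'_i$ differ only at $j$, with $t_{ij}>t'_{ij}$.
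For any bundle $S$, the difference $v_i(t_i,S)-v_i(t'_i,S)$ equals $\mu_{ij}(t_i,S)-\mu_{ij}(t'_i,S)$.
If $t'_{ij}>0$, non-saturation makes this at least $(t_{ij}-t'_{ij})\mu_{ij}(t'_i,S)/t'_{ij}$.
If $t'_{ij}=0$, it is non-negative.
Since type $t_i$ may report $t'_i$, in both cases
\begin{equation}\label{eq:ic}
U_i(t_i)\ge U_i(t'_i)+y_{ij}(t'_i)(t_{ij}-t'_{ij}).
\end{equation}

We claim that
\begin{equation}\label{eq:single}
\bE\big[\bI[j\in L_i]\,(y_{ij}(t_i)X_{ij}-U_i(t_i))^+\big]\le r_{ij}.
\end{equation}
Fix $t_{i,-j}$.
Only positive values of $X_{ij}$ contribute.
List them as $x_1<x_2<\cdots$, and write $y_k$ and $U_k$ for the corresponding values of $y_{ij}$ and $U_i$.
Let $\bar y_k=\max_{l\le k}y_l$, $\bar y_0=0$ and $d_k=\bar y_k-\bar y_{k-1}$.
Then $d_k\ge0$ and $\sum_kd_k\le1$.

We show by induction that $U_k\ge\sum_{l\le k}d_l(x_k-x_l)$.
For $k=1$ this is BIR.
For $k>1$, choose $k'<k$ with $y_{k'}=\bar y_{k-1}$.
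Then $y_{k'}=\sum_{l\le k'}d_l$, and $d_l=0$ for $k'<l<k$.
By (\ref{eq:ic}) and the induction hypothesis,
$$U_k\ge\sum_{l\le k'}d_l(x_{k'}-x_l)+y_{k'}(x_k-x_{k'})=\sum_{l\le k}d_l(x_k-x_l).$$
As $y_k\le\sum_{l\le k}d_l$, we get $y_kx_k-U_k\le\sum_{l\le k}d_lx_l$.
So the random variable in (\ref{eq:single}) is at most $\sum_ld_lx_l\bI[Z_{ij}\ge x_l]$.
Its expectation is at most $r_{ij}$, which proves the claim.

If $L_i\neq\emptyset$, let $j^*$ be the first item of $L_i$ with the largest $Z_{ij}$.
By subadditivity,
$$f_i(t_i,B_i\setminus\{j^*\})\le f_i(t_i,B_i\setminus L_i)+\sum_{j\in L_i\setminus\{j^*\}}Z_{ij}.$$
The last sum, added over all buyers, is at most $\Row$.
Given $t_i$, the set $L_i$ is independent of $B_i$, so we may apply (\ref{eq:marg}) with $j=j^*$.
If $L_i=\emptyset$, we use only $U_i\ge0$.
Together with (\ref{eq:single}), this bounds the profit by
$$\bE\sum_if_i(t_i,B_i\setminus L_i)+\bE\,\Row+R .$$
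The types $t_i$ and $\hat t_i$ agree outside $L_i$, and the bundles are disjoint.
So the first term is at most $\Core$, and Lemma \ref{lem:pairs} finishes the proof.
\end{proof}

To bound $\Core$, we estimate $\bE\,W(t)$ from both sides.
The term $\Exc$, which may be far larger than any achievable profit, appears in both estimates and cancels.

\begin{lemma}\label{lem:wlow}
$\bE\,W(t)\ge\frac25\Core+\Theta+\Exc-\frac7{10}R$.
\end{lemma}
\begin{proof}
We construct an allocation.
Rank the large edges by decreasing $Z_{ij}$, breaking ties in a fixed way.
Delete every large edge that shares a buyer or an item with a higher-ranked large edge.
The remaining edges form a matching, with net value at least $\sum_{i,j}Z_{ij}-\Row-\Col$.
By (\ref{eq:theta}) and Lemma \ref{lem:pairs}, its expected net value is at least $\Theta+\Exc-\frac7{10}R$.

Next, let $O=A(\hat t)$ and $L_{-i}=\bigcup_{k\ne i}L_k$.
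Give each buyer with $L_i=\emptyset$ a subset of $O_i\setminus L_{-i}$ of highest net value.
These buyers and items are disjoint from those in the matching, and these buyers have $t_i=\hat t_i$.

Fix $\hat t$, and let $g_i(S)=\max_{T\subseteq S}f_i(\hat t_i,T)$.
This function is monotone, and subadditive on disjoint sets.
For a uniformly random $B\subseteq M$, we have $g_i(O_i\cap B)+g_i(O_i\setminus B)\ge g_i(O_i)$, and hence $\bE\,g_i(O_i\setminus B)\ge g_i(O_i)/2$.
The items belong to $L_{-i}$ independently, each with probability at most $\frac12$.
By monotonicity, $\bE\,g_i(O_i\setminus L_{-i})\ge g_i(O_i)/2$ as well.
The event $L_i=\emptyset$ is independent of $L_{-i}$ and has probability at least $\frac45$.
So the second part of the allocation has expected net value at least $\frac25\sum_ig_i(O_i)\ge\frac25W(\hat t)$.
Averaging over $\hat t$ proves the lemma.
\end{proof}

The other estimate uses a coupling in the style of \cite{Dem}, which we prove with the constant we need.
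Let $\varphi=(1+\sqrt5)/2$, and let $\KL$ denote relative entropy with natural logarithms.

\begin{lemma}\label{lem:couple}
Let $D=\times_jD_j$ have finite support, and let $\nu^+,\nu^-$ be distributions on that support.
There is a coupling of $w\sim\nu^+$, $w'\sim\nu^-$ and $w''\sim\nu^-$ in which the set $J=\{j:w_j\notin\{w'_j,w''_j\}\}$ satisfies
$$\bE|J|\le\frac{\KL(\nu^+\|D)+\KL(\nu^-\|D)}{\ln\varphi}.$$
\end{lemma}
\begin{proof}
Let $a=1/\ln\varphi$, and let $H(x)=x\ln x-x+1$, a non-negative convex function on $[0,\infty)$.
The function $y-aH(y)$ has its maximum at $y=\varphi$, and $2x+aH(x)$ has its minimum at $x=\varphi^{-2}$.
Thus
$$y-aH(y)\le a(\varphi-1)=a(1-\varphi^{-2})\le2x+aH(x)$$
for all $x,y\ge0$.
Taking $x=(x'+x'')/2$ and using convexity gives
\begin{equation}\label{eq:H}
(y-x'-x'')^+\le a\Big(H(y)+\tfrac12H(x')+\tfrac12H(x'')\Big).
\end{equation}

We generate the three vectors one coordinate at a time.
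At step $j$, let $\alpha,\beta',\beta''$ be the laws of coordinate $j$ under $\nu^+,\nu^-,\nu^-$, conditioned on the earlier coordinates of $w,w',w''$ respectively.
Split $\alpha$ into the three non-negative measures
$$\alpha'=\min\{\alpha,\beta'\},\qquad\alpha''=\min\{\alpha-\alpha',\beta''\},\qquad\alpha^0=(\alpha-\beta'-\beta'')^+ .$$
Draw $w_j$ from $\alpha$, together with the part it comes from.
If it comes from $\alpha'$, set $w'_j=w_j$.
Otherwise draw $w'_j$ from the normalization of $\beta'-\alpha'$.
Define $w''_j$ in the same way from $\alpha''$ and $\beta''$.
Given the whole past, the three new coordinates have laws $\alpha,\beta',\beta''$, so the three vectors have the required laws.

Given the past, the probability that $j\in J$ is at most the mass of $\alpha^0$.
Apply (\ref{eq:H}) to the densities of $\alpha,\beta',\beta''$ with respect to $D_j$, and integrate against $D_j$.
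This bounds that mass by
$$a\Big(\KL(\alpha\|D_j)+\tfrac12\KL(\beta'\|D_j)+\tfrac12\KL(\beta''\|D_j)\Big).$$
Take expectations, sum over $j$, and use the chain rule for relative entropy.
\end{proof}

\begin{lemma}\label{lem:wup}
$\bE\,W(t)\le PFT(\cM_{VCG};\cI^c)+3\,PFT(\cM_{FEE};\cI^c)+2.05\,\Theta+\Exc$.
\end{lemma}
\begin{proof}
Fix a buyer $i$ and the types $t_{-i}$, and write $A(w)=A_i(w,t_{-i})$.
In $\cM_{FEE}$, the types $t_i$ and $\tilde t_i$ are independent draws from $D_i$, so the buyer accepts with probability $\frac12$.
Let $\nu^+$ and $\nu^-$ be the laws of $t_i$ given acceptance and given rejection.
Then $D_i=\frac12(\nu^++\nu^-)$.
By symmetry, the law of $\tilde t_i$ given acceptance is $\nu^-$.
Put
$$\eta=\bE_{w\sim\nu^-}\,u_i(w),\qquad P^{\pm}=\bE_{w\sim\nu^{\pm}}\,P_i(A(w)).$$
The expected profits from this buyer in $\cM_{VCG}$ and $\cM_{FEE}$ are, respectively,
$$V_i=\tfrac12(P^++P^-)\qquad\text{and}\qquad F_i=\tfrac12(\eta+P^+).$$

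The density of $\nu^+$ with respect to $D_i$ at $w$ is the average of the function $2x$ over the interval
$$\big[\Pr[u_i(\tilde t_i)<u_i(w)],\ \Pr[u_i(\tilde t_i)\le u_i(w)]\big].$$
The intervals belonging to the distinct utility levels partition $[0,1]$.
By Jensen's inequality,
$$\KL(\nu^+\|D_i)\le\int_0^12x\ln(2x)\,dx=\ln2-\tfrac12 .$$
The same bound holds for $\nu^-$, with $2(1-x)$ in place of $2x$.
Lemma \ref{lem:couple} therefore gives a coupling $(w,w',w'')$ with $\bE|J|\le(2\ln2-1)/\ln\varphi<0.82$.

Partition $A(w)$ into the set $S'$ of items on which $w$ agrees with $w'$, the set $S''$ of remaining items on which it agrees with $w''$, and $A(w)\cap J$.
By (\ref{eq:u}) and the monotonicity of $P_i$,
$$f_i(w,S')=f_i(w',S')\le u_i(w')+P_i(S')\le u_i(w')+P_i(A(w)),$$
and likewise for $S''$.
Each item $j$ of the third part has net value at most $\tau_i+\lambda_j+(w_j-c_j-\theta_{ij})^+$.
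Define the non-negative quantity
$$G_i(w)=\sum_{j\in A(w)}\lambda_j+\sum_{j\in M}(w_j-c_j-\theta_{ij})^+ .$$
Subadditivity now gives
$$\bE_{w\sim\nu^+}f_i(w,A(w))\le2\eta+2P^++0.82\,\tau_i+\bE_{w\sim\nu^+}G_i(w).$$
On the other hand, $\bE_{w\sim\nu^-}f_i(w,A(w))=\eta+P^-$ by (\ref{eq:u}).
Averaging the two, and using $\frac12\nu^+\le D_i$,
\begin{align*}
\bE_{w\sim D_i}f_i(w,A(w))&\le\tfrac32\eta+P^++\tfrac12P^-+0.41\,\tau_i+\bE_{w\sim D_i}G_i(w)\\
&\le V_i+3F_i+0.41\,\tau_i+\bE_{w\sim D_i}G_i(w).
\end{align*}
Average over $t_{-i}$ and sum over $i$.
The bundles $A_i(t)$ are disjoint, so the terms $G_i$ add up to at most $\sum_j\lambda_j+\Exc$.
Finally, $\sum_j\lambda_j+0.41\sum_i\tau_i\le2.05\,\Theta$ by (\ref{eq:theta}).
\end{proof}

It remains to cover $R$.
We now let $c\sim\cC$ vary, and write $R(c)$ and $r_{ij}(c)$.

\begin{lemma}\label{lem:pp}
$\bE_{c\sim\cC}\,PFT(\cM_{PP};\cI^c)\ge\frac35\,\bE_{c\sim\cC}\,R(c)$.
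\end{lemma}
\begin{proof}
Let $Q$ be the optimal value of (\ref{eq:program}).
We first show that $Q\ge\bE\,R(c)$.
If $r_{ij}(c)>0$, let $y$ attain it, and put $\tilde z_{ij}(c)=\Pr[Z_{ij}\ge y]$.
Then $p=y+c_j$ is in the support of $D_{ij}$, and $\tilde z_{ij}(c)\le\Pr[t_{ij}\ge p]$.
By concavity, $\Rev_{ij}(\tilde z_{ij}(c))\ge p\,\tilde z_{ij}(c)$.
If $r_{ij}(c)=0$, put $\tilde z_{ij}(c)=0$.
In both cases $\tilde z_{ij}(c)\le q_{ij}$ and
$$r_{ij}(c)\le\Rev_{ij}(\tilde z_{ij}(c))-c_j\tilde z_{ij}(c).$$
Hence $z_{ij}(\gamma)=\bE[\tilde z_{ij}(c)\mid c_j=\gamma]$ is feasible for (\ref{eq:program}).
By Jensen's inequality, its objective value is at least $\bE\,R(c)$.

Now consider $\cM_{PP}$, and call an edge $(i,j)$ {\em active} if $t_{ij}\ge\rho_{ij}$.
Given $c_j$, this has probability $z^*_{ij}(c_j)$.
Suppose $(i,j)$ is active and $\rho_{ij}>c_j$.
Then buyer $i$ buys $j$ at price $\rho_{ij}$ whenever both of the following events occur:
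\begin{enumerate}
\item no other edge of buyer $i$ is active;
\item no buyer before $i$ has an active edge to $j$.
\end{enumerate}
Condition on $c_j$, $t_{ij}$ and $\omega_{ij}$.
The first event depends only on $(c_k,t_{ik},\omega_{ik})_{k\ne j}$.
Since the costs are independent, it has probability at least $1-\frac15$.
The second depends only on the order and on $(t_{kj},\omega_{kj})_{k\ne i}$.
Each other buyer precedes $i$ with probability $\frac12$, so it has probability at least $1-\frac12\cdot\frac12$.
The two events are independent, and no sale is made below cost.
The expected profit is therefore at least
\[
\frac45\cdot\frac34\sum_{i,j}\bE\big[(\rho_{ij}-c_j)^+\,\bI[t_{ij}\ge\rho_{ij}]\big]\ge\frac35\,Q .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cost}]
Fix $c$.
Lemmas \ref{lem:wlow} and \ref{lem:wup}, together with $\Theta\le R$, give
$$\tfrac25\,\Core\le PFT(\cM_{VCG};\cI^c)+3\,PFT(\cM_{FEE};\cI^c)+1.75\,R .$$
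Since $\frac52\cdot1.75+\frac65<6$, Lemma \ref{lem:bench} yields
$$OPT^B(\cI^c)\le\tfrac52\,PFT(\cM_{VCG};\cI^c)+\tfrac{15}2\,PFT(\cM_{FEE};\cI^c)+6R(c).$$
Taking expectations and applying Lemma \ref{lem:pp},
$$\bE\,OPT^B(\cI^c)\le20\;\bE\Big[\tfrac18PFT(\cM_{VCG};\cI^c)+\tfrac38PFT(\cM_{FEE};\cI^c)+\tfrac12PFT(\cM_{PP};\cI^c)\Big].$$
The expression in brackets is $PFT(\cM_S;\cI^c)$.
\end{proof}

\end{document}
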